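\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\allowdisplaybreaks

\begin{document}

\title{Likelihood Inference with Tail Censored Data for Every Tail Index and Every Amount of Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the generalized Pareto likelihood when the largest observations are censored. Wang and Xiao (2020) derived the asymptotic normality of its maximizer for a positive tail index and a censored share of the tail sample that converges to a number strictly between zero and one. We remove both restrictions. First, we show that one censored observation is enough for the likelihood to have a global maximum with no constraint on the tail index. Second, we prove that the resulting index estimator is asymptotically normal, and that the likelihood ratio statistic is asymptotically chi-square, for every real index and every amount of censoring. This includes indices below $-1$, where the uncensored estimator is inconsistent, and it does not require the censoring threshold to be known. Third, we show that profile likelihood confidence sets for extreme quantiles have asymptotically exact coverage however small the tail probability is, provided that the index is at least $-1/2$ or the number of censored observations diverges.

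\medskip\noindent\textbf{Keywords:} top-coding, generalized Pareto distribution, tail index, extreme quantile, non-regular likelihood
\end{abstract}

\section{Introduction}

The observations that say most about a tail are often the ones withheld. Surveys top-code high earnings, insurers record claims only up to a policy limit, and the worst historical disasters may leave no data. A natural response is to fit a generalized Pareto distribution (GPD) to the observations above a cutoff $u$, using the values of the $k$ that are visible and the number $m$ of those that are censored.

Wang and Xiao (2020) give the asymptotic theory for this maximum likelihood estimator (MLE). Their main result assumes a tail index $\xi>0$, a known censoring threshold $T$, and $T/u\to\kappa\in(1,\infty)$. The last assumption forces $m$ and $k$ to diverge at the same rate. Their own applications suggest that more is needed. In their earnings data $m$ ranges from 9 to 672 across groups, and the confidence interval for $\xi$ in one group reaches zero. In their data on macroeconomic disasters $m=4$ and $T$ is unknown.

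The theory for complete data shows where the difficulty lies. Smith (1987) and Drees, Ferreira, and de Haan (2004) establish the asymptotic normality of a local maximizer for $\xi>-1/2$. Zhou (2010) extends it to $\xi>-1$ and proves inconsistency for $\xi<-1$. The likelihood is unbounded, so a global maximizer exists only on a restricted parameter space. Dombry, Padoan, and Rizzelli (2023) obtain its limit law when both the true index and the parameter space are confined to $(-1/2,\infty)$. For incomplete data, Beirlant, Fraga Alves, and Reynkens (2017) treat truncation with $\xi>-1/2$. Bhattacharya, Kallitsis, and Stoev (2019) and Zou, Davis, and Samorodnitsky (2017) study Hill-type estimators without the top order statistics, for $\xi>0$. Einmahl, Fils-Villetard, and Guillou (2008) consider random censoring, and their result for the MLE again needs $\xi>-1/2$.

We show that the censored likelihood needs none of these restrictions on $\xi$. If $m\geq1$, it attains its maximum over all GPDs compatible with the data. If $k\to\infty$ and the GPD approximation is accurate enough, every maximizer $\hat\xi$ is asymptotically normal and the likelihood ratio statistic for $\xi$ is asymptotically $\chi^2_1$. The number $m$ may equal one, grow slowly, or be far larger than $k$. The index may be any bounded sequence, so the result holds uniformly across the points $0$, $-1/2$, and $-1$. The standard error has order $(m+k)/k^{3/2}$ in all cases. We also allow a non-negligible asymptotic bias and an unknown threshold. The assumptions of Wang and Xiao (2020) are a special case of ours.

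Altering the contribution of the most extreme observation is an old remedy for an unbounded likelihood; see Harter and Moore (1965), Smith (1985), and Cheng and Iles (1987). The closest result of this kind is that of Wang, Peng, Qi, and Xu (2019), who use a penalized likelihood to cover all $\xi<0$ with complete data, given that the endpoint is finite. Our contribution is a single limit theorem for the global maximizer that needs no knowledge of the sign of $\xi$ or of the censoring regime.

We then turn to the $1-p$ quantile. Profile likelihood intervals have long been used for it (Davison and Smith, 1990), and Peng and Qi (2006) prove a chi-square limit for a Pareto likelihood with $\xi>0$ and complete data. The usual theory for GPD quantile estimators (de Haan and Ferreira, 2006, Theorem 4.3.1) takes $\xi>-1/2$ and limits extrapolation by $\log\{k/(np)\}=o(\sqrt k)$. Our result allows censoring and places no lower bound on $p$.

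The proofs write the likelihood in counting process form, as in Borgan (1984), and use the fact that the reciprocal hazard of a GPD is linear. The main step is Lemma \ref{lem:global}, which confines every parameter value with a high likelihood to a bounded ball in the information metric. It holds even when that metric degenerates or the model is non-regular.

Section \ref{sec:mle} treats the MLE and Section \ref{sec:quant} treats extreme quantiles. Section \ref{sec:conc} discusses the limits of the results. Computation and proofs are in the Appendix.

\section{The Maximum Likelihood Estimator}\label{sec:mle}

Let $Y_{(1)}\geq\dots\geq Y_{(n)}$ be the ordered sample from a distribution $F$ with right endpoint $y_0$, and write $\bar F=1-F$. Given a cutoff $u$ and a censoring point $S>u$, define
\[
k=\#\{i:u<Y_i<S\},\qquad m=\#\{i:Y_i\geq S\},\qquad N=m+k.
\]
Tail excesses are approximately generalized Pareto (Balkema and de Haan, 1974; Pickands, 1975). The GPD with index $\tilde\xi$ and scale $\tilde\sigma$ has hazard rate $1/\{\tilde\sigma+\tilde\xi(y-u)\}$, so the censored log-likelihood is
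\begin{equation}\label{eq:lik}
\mathcal L_n(\tilde\xi,\tilde\sigma)=-\sum_{u<Y_i<S}\log\{\tilde\sigma+\tilde\xi(Y_i-u)\}-\sum_{Y_i>u}\int_u^{Y_i\wedge S}\frac{dy}{\tilde\sigma+\tilde\xi(y-u)}.
\end{equation}
We maximize it over
\[
\Theta=\{(\tilde\xi,\tilde\sigma):\ \tilde\sigma>0,\ \tilde\sigma+\tilde\xi(S-u)>0\},
\]
the set of all GPDs that put positive mass beyond $S$. Appendix A.1 shows that the maximum is attained whenever $k\geq1$ and $m\geq1$. Let $(\hat\xi,\hat\sigma)$ be any measurable maximizer, and put
\[
\mathrm{LR}(\xi)=2\Big\{\mathcal L_n(\hat\xi,\hat\sigma)-\max_{\tilde\sigma:(\xi,\tilde\sigma)\in\Theta}\mathcal L_n(\xi,\tilde\sigma)\Big\}.
\]

We measure the distance between $F$ and a reference GPD with parameters $(\xi,\sigma)\in\Theta$ through their cumulative hazards. For $u\leq y\leq S$ let
\[
t(y)=\int_u^y\frac{dx}{\sigma+\xi(x-u)},\qquad H(t(y))=\log\frac{\bar F(u)}{\bar F(y)}.
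\]
Set $\tau=t(S)$, $\ell=\tau\wedge1$, and $\Delta(t)=H(t)-t$ for $0\leq t\leq\tau$. Thus $\Delta=0$ for an exact GPD tail. Let $\omega(s)=\sup_{|t-t'|\leq s}|\Delta(t)-\Delta(t')|$. All quantities, including $F$ and $\xi$, may depend on $n$.

\begin{condition}\label{c1}
The $Y_i$ are independent draws from a continuous $F$. The cutoff $u$ is either nonrandom or an order statistic of nonrandom rank. For a nonrandom $T\leq\infty$ or a nonrandom $j\geq1$, the censoring point is
\[
\text{(a) } S=T\wedge Y_{(1)},\qquad\text{(b) } S=\max\{Y_i:Y_i\leq T\},\qquad\text{or (c) } S=Y_{(j)}.
\]
\end{condition}

\begin{condition}\label{c2}
$k\pto\infty$, and $\xi$ is nonrandom with $|\xi|\leq K$ for some constant $K$.
\end{condition}

\begin{condition}\label{c3}
For some $\sigma$ that is a function of $(u,S,k,m)$,
\[
\sup_{0\leq t\leq\tau}e^{-t/4}|\Delta(t)|=O_p(\sqrt k/N).
\]
\end{condition}

\begin{condition}\label{c4}
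For the same $\sigma$, $\int_0^\ell\omega(s)s^{-1}ds=o_p(\ell)$.
\end{condition}

Design (a) in Condition \ref{c1} is top-coding at a known threshold. If nothing exceeds $T$, as with complete data, it treats the sample maximum as censored. Design (b) does not use the value of $T$. Design (c) applies when the $j-1$ largest observations are missing. Each design has $m\geq1$, and Condition \ref{c2} imposes nothing further on $m$. Condition \ref{c3} keeps the bias within the order of the standard error. Condition \ref{c4} prevents observations from piling up right next to $u$ or $S$, where they could create a spurious peak of the likelihood. Proposition \ref{p2} below verifies Conditions \ref{c3} and \ref{c4} from primitive assumptions.

To state the result, let $h(t)=\int_0^te^{-\xi x}dx$ and $z(t)=(h(t),e^{-\xi t})^\intercal$, and define
\[
M=\int_0^\tau e^{-t}z(t)z(t)^\intercal dt,\qquad V=(M^{-1})_{11},\qquad B=-M^{-1}\int_0^\tau e^{-H(t)}z(t)\,d\Delta(t).
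\]
Write $M=\Gamma^\intercal\Gamma$, where $\Gamma$ is lower triangular with a positive diagonal.

\begin{proposition}\label{p1}
Suppose Conditions \ref{c1}--\ref{c4} hold.

(i) We have $\sqrt{N/V}\,B_1=O_p(1)$,
\[
\sqrt{N/V}\,(\hat\xi-\xi-B_1)\dto\mathcal N(0,1),\qquad\text{and}\qquad \mathrm{LR}(\xi)=\frac NV(\hat\xi-\xi)^2+o_p(1).
\]

(ii) If $\liminf\xi\geq-1/2$ or $m\pto\infty$, then
\[
\sqrt N\,\Gamma\left\{\binom{\hat\xi-\xi}{\hat\sigma/\sigma-1}-B\right\}\dto\mathcal N(0,I_2).
\]

(iii) If Condition \ref{c3} holds with $o_p$ in place of $O_p$, then $B$ can be replaced by zero in (i) and (ii). In particular, $\mathrm{LR}(\xi)\dto\chi^2_1$.
\end{proposition}

Inverting $\mathrm{LR}$ therefore gives a confidence set for $\xi$ with the same critical value in every regime. Since the proposition applies to arbitrary sequences of distributions and designs, the coverage converges uniformly over any class on which the conditions hold uniformly.

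The variance has a simple form. Lemma \ref{lem:design} gives $\tau/\log(N/m)\pto1$, and
\[
\frac1V=\min_{a\in\mathbb R}\int_0^\tau e^{-t}\{h(t)-ae^{-\xi t}\}^2dt .
\]
For $\xi\neq0$ this equals $\xi^{-2}(J_0-J_1^2/J_2)$, where $J_i=\int_0^\tau e^{-(1+i\xi)t}dt$. The following three regimes result for a fixed $\xi$.

\begin{center}
\begin{tabular}{lll}
\hline
Censoring & Limit of $m/N$ & Asymptotic variance $V/N$ of $\hat\xi$\\
\hline
light & $0$ & $\max\{\xi^2,(1+\xi)^2\}/k$\\
proportional & $\pi_0\in(0,1)$ & $V/N$ evaluated at $\tau=\log(1/\pi_0)$\\
heavy & $1$ & $12m^2/k^3$\\
\hline
\end{tabular}
\end{center}

Under light censoring we recover the classical constant $(1+\xi)^2$ for $\xi>-1/2$. For $\xi\leq-1/2$ we obtain $\xi^2$, the constant for a known endpoint, and this continues below $-1$. Under heavy censoring the variance is free of $\xi$. In all regimes $V/N$ has order $N^2/k^3$, so $\hat\xi$ is consistent exactly when $N/k^{3/2}\pto0$. The normal approximation is valid even without consistency.

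The next proposition gives two sets of primitive assumptions. The first involves no smoothness of the second-order term. The second uses the reciprocal hazard $\rho=\bar F/F'$, as in Smith (1987). The convergence $\rho'(y)\to\xi$ is the von Mises condition, which holds for the Student-t, normal, log-normal, and Beta distributions, among others.

\begin{proposition}\label{p2}
Suppose Conditions \ref{c1} and \ref{c2} hold. Then Conditions \ref{c3} and \ref{c4} hold in each of the following cases.

(i) $F$ is fixed, has a bounded density, and satisfies $\bar F(y)=C_Fy^{-1/\xi}\{1+O(y^{-\beta})\}$ with $C_F,\xi,\beta>0$. The design is (a) or (b), $u\pto\infty$, $T/u\pto\kappa\in(1,\infty)$, and $k=O_p(n^{2\beta\xi/(1+2\beta\xi)})$. Here $\sigma=\xi u$.

(ii) $\rho$ is positive and continuously differentiable on $[u,S]$, and
\[
\eta=\sup_{u\leq y\leq S}|\rho'(y)-\xi|=O_p(N/k^{3/2}).
\]
Here $\sigma=\rho(u)$ if $\xi\geq-1/8$, and $\sigma=\rho(S)-\xi(S-u)$ otherwise.

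If the bound on $k$ in (i), or on $\eta$ in (ii), holds with $o_p$, then so does Condition \ref{c3}.
\end{proposition}

Case (i) contains Conditions 1--4 of Wang and Xiao (2020). In that case $S=T$ in design (a) and $\hat\xi>0$, both with probability tending to one, so our estimator agrees with theirs. Also $\tau\pto\xi^{-1}\log\kappa$, and $M$ converges to the matrix in their Proposition 1.\footnote{That proposition is displayed with the factor $k^{1/2}$. Because $M$ is the information per exceedance, censored or not, the factor should be $(m+k)^{1/2}$.}

\section{Inference about Extreme Quantiles}\label{sec:quant}

The quantile $Q(1-p)$ of $F$ also depends on $\zeta=\bar F(u)$. We add the Poisson likelihood of the exceedance count and set
\[
\mathcal L_n^*(\tilde\xi,\tilde\sigma,\tilde\zeta)=\mathcal L_n(\tilde\xi,\tilde\sigma)+N\log\tilde\zeta-n\tilde\zeta
\]
on $\Theta\times(0,\infty)$. The quantile implied by a parameter value is
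\[
Q_p(\tilde\xi,\tilde\sigma,\tilde\zeta)=u+\tilde\sigma\int_0^{\log(\tilde\zeta/p)}e^{\tilde\xi x}dx,
\]
and the profile likelihood confidence set with critical value $\mathrm{cv}$ is
\[
\mathcal I_p(\mathrm{cv})=\big\{Q_p(\vartheta):\ 2\{\max\mathcal L_n^*-\mathcal L_n^*(\vartheta)\}\leq\mathrm{cv}\big\}.
\]
Extrapolation needs an assumption on $F$ beyond $S$, so we extend the one in Proposition \ref{p2}(ii) to the whole tail.

\begin{condition}\label{c5}
$N/n\pto0$ and $N/k^{3/2}\pto0$. The function $\rho$ is positive and continuously differentiable on $[u,y_0)$, and $\sup_{u\leq y<y_0}|\rho'(y)-\xi|=o_p(N/k^{3/2})$.
\end{condition}

\begin{proposition}\label{p3}
Suppose Conditions \ref{c1}, \ref{c2}, and \ref{c5} hold, and that $\liminf\xi\geq-1/2$ or $m\pto\infty$. Fix $\mathrm{cv}>0$.

(i) Let $p=p_n>0$ be any nonrandom sequence with $\PP(np\leq(1-\epsilon)N)\to1$ for some $\epsilon>0$. Then
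\[
\PP\big(Q(1-p)\in\mathcal I_p(\mathrm{cv})\big)\to\PP(\chi^2_1\leq\mathrm{cv}).
\]

(ii) The sets also form a simultaneous band:
\[
\liminf_{n\to\infty}\PP\big(Q(1-p)\in\mathcal I_p(\mathrm{cv})\text{ for all }0<p<\zeta\big)\geq\PP(\chi^2_3\leq\mathrm{cv}).
\]
\end{proposition}

The only requirement on $p$ in (i) is that the target lie above the cutoff. When $p$ is very small, $Q_p$ is far from linear over the range of sampling error, and a Wald interval has no justification. The level sets of $Q_p$ nevertheless remain almost flat in the information metric, and this is all that the likelihood ratio needs.

\section{Concluding Remarks}\label{sec:conc}

The censored GPD likelihood can be maximized without restricting the tail index, and standard likelihood ratio inference about the index is valid whatever its value and however many observations are censored. Users of complete data obtain the same guarantee by censoring the sample maximum.

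Our results have three limits. First, they are asymptotic in $k$. They do not replace the fixed-$k$ intervals of Wang and Xiao (2020), and we have not examined finite sample accuracy. Second, when $\xi<-1/2$ and $m$ is bounded, we claim the normal and chi-square limits only for the index. Joint inference and quantile inference are then available by using design (c) with a diverging $j$. Third, the uncensored results cited in the Introduction assume only a second-order condition on the quantile function. We also need Condition \ref{c4}, so on their range of $\xi$ those results are not literally special cases of ours.

\section*{Appendix}

\subsection*{A.1 Computational Details}

Let $k,m\geq1$. The map $(\tilde\xi,\tilde\sigma)\mapsto(\tilde\sigma,\tilde\sigma+\tilde\xi(S-u))$ takes $\Theta$ onto $(0,\infty)^2$. Let $a$ be the larger of these two coordinates and $ab$ the smaller, so that $0<b\leq1$. The uncensored observations lie strictly between $u$ and $S$, so $\tilde\sigma+\tilde\xi(Y_i-u)\geq ca$ for some $c>0$ depending on the sample. Keeping the integral of one censored observation in (\ref{eq:lik}) gives
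\[
\mathcal L_n\leq-k\log(ca)-\frac{S-u}{a}\max\{1,\log(1/b)\}.
\]
The right side tends to $-\infty$ as $(a,b)$ leaves compact subsets of $(0,\infty)\times(0,1]$. The upper level sets of $\mathcal L_n$ are therefore compact, and both maxima in $\mathrm{LR}$ are attained.

The search is one-dimensional, as in Grimshaw (1993) and Pham, Tsokos, and Choi (2018). For a given ratio $\tilde\xi/\tilde\sigma=x>-1/(S-u)$, the optimal scale is
\[
\tilde\sigma=\frac1k\sum_{Y_i>u}\int_0^{Y_i\wedge S-u}\frac{dy}{1+xy}.
\]

\subsection*{A.2 Proof}

We prove Proposition \ref{p1} through five lemmas. Let $\mathcal G$ be the $\sigma$-field generated by $(u,S,k,m)$, and put
\[
q=\frac{\bar F(S)}{\bar F(u)},\qquad X=\frac{m-Nq}{\sqrt{mk/N}},\qquad\mu(t)=Ne^{-t}.
\]
We write $a\asymp_pb$ if both $a/b$ and $b/a$ are $O_p(1)$.

\begin{lemma}\label{lem:design}
Suppose Conditions \ref{c1} and \ref{c2} hold.

(a) Given $\mathcal G$, the $k$ observations in $(u,S)$ are, in random order, independent draws from $F$ restricted to $(u,S)$.

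(b) $X=O_p(1)$, $Nq\asymp_pm$, and $N(1-q)=k\{1+O_p(k^{-1/2})\}$. If $m\pto\infty$, the conditional law of $X$ given $(u,N)$ converges in probability to $\mathcal N(0,1)$.

(c) If Condition \ref{c3} also holds, then $\ell\asymp_pk/N$, $\mu(\tau)\asymp_pm$, $e^\tau=O_p(k)$, $\sup|\Delta|=o_p(\ell)$, and
\[
\tau-\log(N/m)=O_p\big(\sqrt{k/(mN)}\big)=o_p(\log(N/m)).
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:design}}
Given $(u,N)$, the values $U_i=\bar F(Y_i)/\bar F(u)$ of the exceedances are independent and uniform. Part (a) is the usual property of a uniform sample split at a fixed point or at an order statistic.

For (b), condition on $(u,N)$ and argue along subsequences. In design (c), $m=j$ and $q$ is Beta$(j,N+1-j)$. If $j$ is constant, $Nq$ has a Gamma limit. If $j\to\infty$, then since $N-j=k\to\infty$, the normal limit of the Beta law gives $X\dto\mathcal N(0,1)$.

In designs (a) and (b), let $\pi=\bar F(T)/\bar F(u)$. Then $m$ is within one of a Binomial$(N,\pi)$ variable, $N|q-\pi|=O_p(1)$, and $q\geq\min U_i$. Condition \ref{c2} forces $N(1-\pi)\to\infty$. If $N\pi$ is bounded, then $m$, $Nq$, and $1/(Nq)$ are $O_p(1)$. If $N\pi\to\infty$, the de Moivre--Laplace theorem gives $X\dto\mathcal N(0,1)$. The other claims in (b) follow from
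\[
Nq/m=1-X\sqrt{k/(mN)},\qquad N(1-q)=k+X\sqrt{mk/N}.
\]

For (c), note that $H(\tau)=-\log q$. By (b), $e^{H(\tau)}\asymp_pN/m\leq k+1$ and $H(\tau)\wedge1\asymp_pk/N$. If $\tau>H(\tau)+1$, then $|\Delta|\geq1$ at the point $H(\tau)+1$, while Condition \ref{c3} bounds it there by $O_p(k^{3/4}/N)=o_p(1)$. Hence $e^\tau=O_p(N/m)$ and
\[
\sup|\Delta|=O_p\{(N/m)^{1/4}\sqrt k/N\}.
\]
This is both $O_p(\sqrt{k/(mN)})$ and $o_p(k/N)$. By (b), $H(\tau)-\log(N/m)=O_p(\sqrt{k/(mN)})$, and the claims follow. For the last equality, note that the ratio of $\sqrt{k/(mN)}$ to $\log(N/m)$ is of order $k^{-1/2}$ when $m\geq k$, and is at most $1/\{\sqrt m\log(N/m)\}\to0$ when $m<k$. $\blacksquare$

\paragraph{Conventions}
From here to the end of the proof of Proposition \ref{p1}, Conditions \ref{c1}--\ref{c4} are in force. For each $\epsilon>0$ there is a $\mathcal G$-measurable event, of probability at least $1-\epsilon$ for large $n$, on which the $O_p$ bounds in Lemma \ref{lem:design} and Condition \ref{c3} hold with a fixed constant, and the $o_p$ terms, including $1/k$ and the one in Condition \ref{c4}, are bounded by a nonrandom null sequence. We compute on such an event. The symbol $\E$ denotes expectation given $\mathcal G$. The positive constants $c$ and $C$ depend only on $K$ and on that fixed constant. As $\epsilon$ is arbitrary, the resulting $O_p$ and $o_p$ statements hold unconditionally.

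Let $t_1,\dots,t_k$ be the images of the uncensored exceedances under $t(\cdot)$. For $0\leq t\leq\tau$ define
\[
R(t)=m+\#\{i:t_i>t\},\qquad W(t)=\#\{i:t_i\leq t\}-\int_0^tR.
\]
Integrals without limits are over $[0,\tau]$. Put
\[
Z(f)=-\int f\,dW,\qquad\mathcal B(f)=-N\int fe^{-H}d\Delta,\qquad\langle f,g\rangle=\int\mu fg,
\]
and let $\|\cdot\|$ be the norm of this inner product.

Let $\mathcal V=\mathrm{span}\{1,h\}$, which contains $e^{-\xi t}=1-\xi h(t)$. On the $t$ scale, the ratio of a candidate reciprocal hazard to the reference one is
\[
r=1+v,\qquad v=(\tilde\xi-\xi)h+(\tilde\sigma/\sigma-1)e^{-\xi t}.
\]
So $\Theta$ corresponds to those $v\in\mathcal V$ with $r>0$ on $[0,\tau]$. With $g=\log r$ and $\psi(x)=x+e^{-x}-1$, a change of variables in (\ref{eq:lik}) gives
\begin{equation}\label{eq:Lambda}
\Lambda(v):=\mathcal L_n(\tilde\xi,\tilde\sigma)-\mathcal L_n(\xi,\sigma)=-\sum_i\log r(t_i)+\int R\Big(1-\frac1r\Big)=Z(g)-D,
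\end{equation}
where $D=\int R\,\psi(g)\geq0$.

Every such $r$ satisfies $r(t+s)=r(t)+r'(t)h(s)$. Take $s=-t$ and $s=\tau-t$, and use $r>0$ and $1/|h(s)|\leq K+1/|s|$. This gives, on all of $\Theta$,
\begin{equation}\label{eq:slope}
-K-\frac1{\tau-t}\leq g'(t)\leq K+\frac1t .
\end{equation}
We will also use
\begin{equation}\label{eq:hslope}
h'(t)/h(t)=1/|h(-t)|\leq\max(-\xi,0)+1/t.
\end{equation}

Next let $\nu=k/(1-q)$ and $d=N-\nu=m-\nu q$. By Lemma \ref{lem:design}, $\nu/N\to1$ and $d=X\sqrt{mN/k}\{1+o(1)\}$, so $|d|\leq C\sqrt{m/\ell}$. Moreover,
\[
k\,\PP(t_1>t\mid\mathcal G)=\nu(e^{-H(t)}-q),\qquad\E R=\nu e^{-H}+d .
\]
Write $\Phi_f(t)=\int_0^tf$ and $\check f=f-\Phi_f$. Then $Z(f)=-\sum_i\check f(t_i)+m\Phi_f(\tau)$, and hence
\begin{equation}\label{eq:decomp}
Z(f)=-\sum_i\{\check f(t_i)-\E\check f(t_i)\}+\frac\nu N\mathcal B(f)+d\,\Phi_f(\tau).
\end{equation}
Finally, $e^{-H}d\Delta=e^{-t}dA$ for $A=1-e^{-\Delta}$, and $|A(t)|\leq C\ell k^{-1/2}e^{t/4}$. For monotone $f\geq0$ and continuous $G$ of bounded variation on an interval $I$, integration by parts gives
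\begin{equation}\label{eq:smv}
\Big|\int_If\,dG\Big|\leq2\sup_If\ \sup_{t,t'\in I}|G(t)-G(t')|.
\end{equation}

Call a nondecreasing function $\bar f\geq0$ \emph{doubling} if $\bar f(t)\leq C\bar f(t-(t\wedge1)/2)$ for all $t$. Constants are doubling. By (\ref{eq:hslope}), so are $h$ and $h\wedge a$, uniformly in $a>0$. If $\bar f$ is doubling, then so is $\Phi_{\bar f}$, because its increment over $[t-(t\wedge1)/2,t]$ is at most a constant times its value at the left end.

\begin{lemma}\label{lem:norm}
Let $\bar f$ be doubling and $\mathcal G$-measurable.

(a) $\ell\mu(t)\bar f(t)^2\leq C\|\bar f\|^2$ for $t\leq\tau$, and $k\E\bar f(t_1)^2\leq C\|\bar f\|^2$.

(b) For $v=a+bh$ we have $\|v\|\asymp|a|\sqrt k+|b|\,\|h\|$ and
\[
|v(t)|+\ell|v'(t)|\leq C\|v\|\{\ell\mu(t)\}^{-1/2}.
\]

(c) Suppose $f$ is $\mathcal G$-measurable, $0\leq f\leq\bar f$, and $f$ is nondecreasing on an initial interval and zero afterwards. Then $|\mathcal B(f)|+\E|Z(f)|\leq C\|\bar f\|$.

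(d) Uniformly over $v\in\mathcal V$, $|Z(v)|+|\mathcal B(v)|=O_p(1)\|v\|$. If Condition \ref{c3} holds with $o_p$, then $|\mathcal B(v)|=o_p(1)\|v\|$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:norm}}
Split $[0,\tau]$ into $\lceil\tau\rceil$ equal blocks, whose length lies in $[\ell/2,\ell]$. On a block $I$, doubling gives $\max_I\bar f^2\leq C\ell^{-1}\int_I\bar f^2$, and $\mu$ varies by a factor of at most $e$. The expected number of $t_i$ in $I$ is at most $C\ell\min_I\mu$. Indeed, it is $k$ when $\tau\leq1$, and it is at most $\nu\max_Ie^{-H}$ otherwise. This proves (a).

On $[0,\ell]$ we have $h'\asymp1$. Substituting $x=h(t)$ reduces $v$ to a linear function and gives
\begin{equation}\label{eq:initial}
\int_0^\ell\mu v^2\geq c\,k\,v(0)^2.
\end{equation}
Since $\|1\|^2\asymp k$, the triangle inequality yields the norm equivalence in (b). The pointwise bound follows from (a) and $h'(t)\leq C\ell^{-1}h(t\vee\ell)$.

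For (c) we bound the three terms of (\ref{eq:decomp}). Integration by parts gives $\|\Phi_{\bar f}\|^2\leq2\langle\Phi_{\bar f},\bar f\rangle$, so $\|\Phi_{\bar f}\|\leq2\|\bar f\|$. By (a), the centered sum has variance at most $C\|\bar f\|^2$. By the Cauchy--Schwarz inequality,
\[
|d\,\Phi_f(\tau)|\leq|d|\,\|\bar f\|\Big(\int\mu^{-1}\Big)^{1/2}\leq C|d|\,\|\bar f\|\sqrt{\ell/m}\leq C\|\bar f\|.
\]
On a block with left end $a$, two applications of (\ref{eq:smv}) and part (a) give
\[
N\Big|\int_Ife^{-t}dA\Big|\leq CN\ell k^{-1/2}e^{-3a/4}\,\|\bar f\|\{\ell\mu(a)\}^{-1/2}\leq Ce^{-a/4}\|\bar f\|.
\]
Summing over blocks bounds $\mathcal B(f)$. This last bound is proportional to the constant in Condition \ref{c3}. Part (d) follows from (b) and from (c) applied to $1$ and $h$. $\blacksquare$

\begin{lemma}\label{lem:counts}
(a) $\sup_t\mu(t)/R(t)=O_p(1)$, $\E R\leq C\mu$, and $\E|R-\mu|\leq C\sqrt{\mu/\ell}+o(1)\mu$.

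(b) $\E|W(\tau)|+\E\int_0^\ell|W(t)|t^{-1}dt=o(k)$. Uniformly over $\mathcal G$-measurable $a\in[0,\tau]$, the variable
\[
\mathcal R(a)=\int_a^\tau|W(\tau)-W(t)|\Big(1+\frac1{\tau-t}\Big)dt
\]
satisfies $\E\mathcal R(a)\leq C\sqrt{\ell\mu(a)}+o(1)\ell\mu(a)$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:counts}}
The count $R(t)-m$ is binomial with mean $x(t)=\nu(e^{-H(t)}-q)$. Since $m\asymp\nu q$, we have $\E R=m+x\asymp\mu$. At a point where $x=2^i$, the count falls below $x/2$ with probability at most $2^{2-i}$, by Chebyshev's inequality. By monotonicity, outside an event of probability $2^{3-i_0}$ we have $R-m\geq x/4$ wherever $x\geq2^{i_0}$. Elsewhere $R\geq m\geq(m+x)/(1+2^{i_0})$, because $m\geq1$. This proves the first two claims. The third follows from $\E|R-\mu|\leq\sqrt x+|d|+|\nu e^{-H}-\mu|$ and $m\leq C\mu$.

For (b), let $0<s\leq\ell$. The mean of $W(t+s)-W(t)$ is $\nu\int_t^{t+s}e^{-x}dA(x)-ds$. By (\ref{eq:smv}), its absolute value is at most $C\mu(t)\omega(s)+C\sqrt{\mu(t)s}$. The number of $t_i$ in $(t,t+s]$ is binomial with mean $\lambda\leq C\mu(t)\{s+\omega(s)\}$. Its mean absolute deviation is at most $\min(\sqrt\lambda,2\lambda)$, which obeys the same bound. The mean absolute deviation of $\int_t^{t+s}R$ is at most $Cs\sqrt{\mu(t)}$. Therefore
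\[
\E|W(t+s)-W(t)|\leq C\big\{\sqrt{\mu(t)s}+\mu(t)\omega(s)\big\}.
\]
Summing over blocks, the same bound holds for longer increments with $s$ replaced by one. Integrate, and use Condition \ref{c4}, $\omega(\ell)=o(\ell)$, and $N\ell\asymp k$. $\blacksquare$

\begin{lemma}\label{lem:global}
Fix $C_0\geq0$. Uniformly over all points of $\Theta$ with $\Lambda(v)\geq-C_0$, we have $D=O_p(1)$ and $\|v\|=O_p(1)$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:global}}
Write $r=\gamma(1+\theta h)$, where $\gamma>0$ and $\theta>-1/h(\tau)$. No $O_p$ or $o_p$ factor below depends on $(\gamma,\theta)$. By (\ref{eq:Lambda}), $D\leq C_0+|Z(g)|$ on the set considered.

\emph{Step 1: a preliminary bound.} Let $t_0=\ell/2$. Integration by parts gives
\[
\int g\,dW=g(t_0)W(\tau)-\int_0^{t_0}Wg'+\int_{t_0}^\tau\{W(\tau)-W\}g'.
\]
By (\ref{eq:slope}), $|g'|\leq C/t$ on $(0,t_0]$ and $|g'|\leq C\{1+1/(\tau-t)\}$ on $[t_0,\tau)$. Lemma \ref{lem:counts}(b) then gives $|Z(g)|\leq o_p(k)\{1+|g(t_0)|\}$ on all of $\Theta$.

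Again by (\ref{eq:slope}), $|g-g(t_0)|\leq C$ on $[\ell/4,3\ell/4]$. Since $\psi(x)\geq|x|-1$, Lemma \ref{lem:counts}(a) gives
\[
|g(t_0)|\leq C+\frac C\ell\int_0^\ell\psi(g),\qquad\frac1\ell\int_0^\ell\psi(g)\leq O_p(1)\frac Dk .
\]
Thus $D\leq C_0+o_p(1)(k+D)$, so $D=o_p(k)$. It follows that $r=1+o_p(1)$ at some point of $[0,\ell/3]$ and at some point of $[2\ell/3,\ell]$. The values of $h$ at these points differ by at least $c\,h(\ell)$. Hence
\begin{equation}\label{eq:prelim}
\gamma=1+o_p(1),\qquad\theta h(\ell)=o_p(1).
\end{equation}

\emph{Step 2: a lower bound for $D$.} For $0\leq s\leq s_1:=1/h(\ell)$ define $\phi(s)=\|(sh)\wedge1\|$. We have $\psi(\log(1+v))\geq c(v^2\wedge1)$, so $\int\mu(v^2\wedge1)\leq O_p(1)D$. By (\ref{eq:prelim}), with probability tending to one, $|\theta|\leq s_1$, $\gamma\geq1/2$, and $|v|\leq1$ on $[0,\ell]$. Then (\ref{eq:initial}) gives $k(\gamma-1)^2\leq O_p(1)D$. Also $\theta h=\{v-(\gamma-1)\}/\gamma$, so $(|\theta|h)\wedge1\leq2(|v|\wedge1)+2|\gamma-1|$. Consequently
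\begin{equation}\label{eq:lower}
k(\gamma-1)^2+\phi(|\theta|)^2\leq O_p(1)D.
\end{equation}

We also claim that
\begin{equation}\label{eq:growth}
s\phi'(s)\geq c\,\phi(s)\qquad\text{for }0<s<s_1 .
\end{equation}
Differentiation gives $s\phi\phi'=\int_{\{sh<1\}}\mu s^2h^2$. This equals $\phi^2$ if $sh(\tau)\leq1$. Otherwise $sh(t_s)=1$ for some $t_s\in[\ell,\tau)$, which forces $\ell=1$. In that case doubling gives
\[
\phi^2-s\phi\phi'=\int_{t_s}^\tau\mu\leq\mu(t_s)\leq C\int_{t_s-1/2}^{t_s}\mu s^2h^2\leq Cs\phi\phi',
\]
and (\ref{eq:growth}) follows.

\emph{Step 3: an upper bound for $Z(g)$.} Decompose $g=\log\gamma+g_1+g_2$, where
\[
g_1=\log\max(1+\theta h,1/2),\qquad g_2=\log\min\{2(1+\theta h),1\}.
\]
By Lemma \ref{lem:norm}, $|Z(\log\gamma)|\leq O_p(1)\sqrt k\,|\gamma-1|$.

Next, $Z(g_1)=\int_0^\theta Z(f_s)\,ds$ with $f_s=h(1+sh)^{-1}\mathbf 1[sh>-1/2]$. Lemma \ref{lem:norm}(c) applies to $f_s$ with $\bar f=2(h\wedge|s|^{-1})$ and gives $\E|Z(f_s)|\leq C\phi(|s|)/|s|$. Since $\phi$ is increasing,
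\[
|Z(g_1)|\leq\{1+\phi(|\theta|)\}^{3/2}\int_{-s_1}^{s_1}\frac{|Z(f_s)|}{\{1+\phi(|s|)\}^{3/2}}\,ds .
\]
The last integral does not involve $\theta$. By (\ref{eq:growth}), its expectation is at most $C\int_0^{s_1}\phi'(1+\phi)^{-3/2}ds\leq2C$.

Finally, $g_2=0$ unless $1/2<-\theta h(\tau)<1$. In that case define $a$ by $h(a)=h(\tau)/2$. The function $g_2$ vanishes on $[0,a]$, and (\ref{eq:slope}) gives $|g_2'|\leq K+1/(\tau-t)$. Thus $|Z(g_2)|\leq C\mathcal R(a)$. By Lemma \ref{lem:norm}(a),
\[
\phi(|\theta|)^2=\theta^2\|h\|^2\geq c\,\theta^2h(a)^2\ell\mu(a)\geq c\,\ell\mu(a).
\]
As $a$ does not depend on $\theta$, Lemma \ref{lem:counts}(b) gives $|Z(g_2)|\leq O_p(1)\phi(|\theta|)+o_p(1)\phi(|\theta|)^2$.

\emph{Step 4: conclusion.} Step 3 and (\ref{eq:lower}) give
\[
D\leq C_0+O_p(1)(1+D)^{3/4}+o_p(1)D,
\]
so $D=O_p(1)$. By (\ref{eq:lower}), $\sqrt k|\gamma-1|$ and $\phi(|\theta|)$ are $O_p(1)$.

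Let $s_0=1/h(\tau)$. Lemma \ref{lem:norm}(a) gives $\phi(s_0)^2\geq c\,\ell\mu(\tau)\geq c\,mk/N\geq c/2$. By (\ref{eq:growth}), $\phi(s)\geq\phi(s_0)(s/s_0)^c$ for $s_0\leq s\leq s_1$. Hence $|\theta|/s_0=O_p(1)$, and
\[
|\theta|\,\|h\|\leq\phi(|\theta|)\max(1,|\theta|/s_0)=O_p(1).
\]
Since $v=(\gamma-1)+\gamma\theta h$, this proves $\|v\|=O_p(1)$. $\blacksquare$

\paragraph{Subsequences}
It suffices to prove each limit along a further subsequence of an arbitrary subsequence. We may thus assume that $\xi\to\xi_0$, and that either $m\pto\infty$ or $m=O_p(1)$.

On the event $k>0$, each of $k$, $m$, and $N$ is within one of a constant, or of a constant plus or minus a binomial variable. Such a variable can diverge in probability only if its mean is of larger order than its standard deviation. So there are nonrandom $k_n$ and $N_n$ with $k/k_n\pto1$ and $N/N_n\pto1$. We take $N_n=n\bar F(u)$ if $u$ is nonrandom and $N_n=N$ otherwise.

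If $m\pto\infty$, there is likewise a nonrandom $m_n$ with $m/m_n\pto1$, and we set $\tau_n=\log(1+k_n/m_n)$. If $m=O_p(1)$, we set $\tau_n=\log N_n$. By Lemma \ref{lem:design}(c),
\begin{equation}\label{eq:taun}
\tau-\tau_n=o_p(\ell)\ \text{ if }m\pto\infty,\qquad\tau-\tau_n=O_p(1)\ \text{ if }m=O_p(1).
\end{equation}
For $v=a+bh$ we have $|a|+|b|h(\tau)\leq3\sup_{[0,\tau]}|v|$. By (\ref{eq:hslope}), it follows that
\begin{equation}\label{eq:extend}
\sup_{[0,\tau\vee\tau_n]}|v|\leq O_p(1)\sup_{[0,\tau]}|v|\qquad\text{uniformly in }v\in\mathcal V.
\end{equation}

\begin{lemma}\label{lem:clt}
Along such a subsequence, let $f\in\mathcal V$ be nonrandom with $\|f\|\pto1$ and $\sup_{[0,\tau]}|f|\pto0$. Then $\sum_if(t_i)^2\pto1$ and $\int Rf^2\pto1$. Moreover, $Z(f)-\mathcal B(f)$ converges in law to $\mathcal N(0,1)$, asymptotically independently of $(u,N)$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:clt}}
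For continuously differentiable $\chi$, integration by parts and $e^{-t}-e^{-H}=e^{-t}A$ give
\begin{equation}\label{eq:compare}
\Big|k\E\chi(t_1)-\frac\nu N\int\mu\chi\Big|\leq C\ell k^{-1/2}\Big\{e^{\tau/4}\mu(\tau)|\chi(\tau)|+\int e^{t/4}\mu|\chi'|\Big\}.
\end{equation}
Write $\Phi=\Phi_f$. By Lemma \ref{lem:norm}(b), $|\Phi|\leq C\sqrt{\ell/\mu}$, and both $f$ and $\check f$ satisfy $|\chi|+\ell|\chi'|\leq C(\ell\mu)^{-1/2}$. The right side of (\ref{eq:compare}) is therefore $O(1)$ for $\chi=\check f$. It is $O(k^{-1/2}e^{\tau/4})=o(1)$ for $\chi=f^2$ and for $\chi=\check f^2$.

It follows that $\sum_if(t_i)^2$ has conditional mean $1+o(1)$ and conditional variance $O(\sup f^2)$. This proves the first claim. For the second, use Lemma \ref{lem:counts}(a) and split the integral according to whether $\ell\mu\geq a$. For every $a>0$,
\[
\E\int|R-\mu|f^2\leq Ca^{-1/2}+C\sqrt a\,\sup f^2+o(1).
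\]
Let $n\to\infty$ and then $a\to\infty$.

For the third claim, integration by parts gives the identities
\[
\int\mu\check f=\mu(\tau)\Phi(\tau),\qquad\int\mu\check f^2=\|f\|^2-\mu(\tau)\Phi(\tau)^2 .
\]
Since $\mu(\tau)|\Phi(\tau)|\leq C\sqrt k$, (\ref{eq:compare}) shows that the centered sum in (\ref{eq:decomp}) has conditional variance
\[
1-\mu(\tau)\{1+\mu(\tau)/k\}\Phi(\tau)^2+o(1).
\]
Put $\lambda=\Phi(\tau)\sqrt{mN/k}=O(1)$, so that $d\,\Phi(\tau)=\lambda X+o_p(1)$.

If $m=O_p(1)$, then
\[
\sup|\Phi|\leq\int\min\{\sup|f|,Ce^{-(\tau-t)/2}\}dt\to0,
\]
and we set $\lambda_n=0$. If $m\pto\infty$, then $\sup|\Phi|\leq Cm^{-1/2}\to0$ and $\mu(\tau)/m\pto1$, and we set $\lambda_n=\Phi(\tau_n)\sqrt{m_nN_n/k_n}$. In this case (\ref{eq:taun}) and (\ref{eq:extend}) give $\Phi(\tau)-\Phi(\tau_n)=o_p(\sqrt{\ell/m})$.

In both cases $\lambda_n$ is nonrandom and bounded, $\lambda=\lambda_n+o_p(1)$, and the conditional variance is $1-\lambda_n^2+o_p(1)$. The summands are conditionally independent and uniformly $o_p(1)$. Also $(\nu/N-1)\mathcal B(f)=o_p(1)$. Hence
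\[
\E\exp[is\{Z(f)-\mathcal B(f)\}]=\exp\{is\lambda_nX-s^2(1-\lambda_n^2)/2\}+o_p(1).
\]
By Lemma \ref{lem:design}(b), the expectation of this given $(u,N)$ converges in probability to $e^{-s^2/2}$. $\blacksquare$

\paragraph{Proof of Proposition \ref{p1}}
Let $f_2=e^{-\xi t}/\|e^{-\xi t}\|$, and let $f_1\in\mathcal V$ be the unit vector orthogonal to $f_2$ with $\langle f_1,h\rangle>0$. In the basis $(f_1,f_2)$, the function $v=\delta^\intercal z$ has coordinates $\sqrt N\Gamma\delta$. The first coordinate is $\sqrt{N/V}\,\delta_1$. By the definition of $B$,
\[
\sqrt N\Gamma B=(\mathcal B(f_1),\mathcal B(f_2))^\intercal .
\]
The bound on $B_1$ in (i), and the reduction of (iii) to (i) and (ii), thus follow from Lemma \ref{lem:norm}(d). The unrestricted maximizer and the maximizer subject to $\tilde\xi=\xi$ both have $\Lambda\geq0$, so Lemma \ref{lem:global} applies to both. We distinguish two cases.

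\emph{The regular case: $\xi_0\geq-1/2$ or $m\pto\infty$.} Let $\varepsilon=\sup\{|v(t)|:t\leq\tau,\ v\in\mathcal V,\ \|v\|=1\}$. We first show that $\varepsilon\pto0$. If $m\pto\infty$, Lemma \ref{lem:norm}(b) gives $\varepsilon\leq C(\ell m)^{-1/2}\leq C(k\wedge m)^{-1/2}$. If $m=O_p(1)$, then $\tau\pto\infty$. By (\ref{eq:hslope}) and $\xi_0\geq-1/2$, for every fixed $a>0$,
\[
\frac{\|h\|^2}{h(\tau)^2}\geq\mu(\tau)\int_0^ae^s\frac{h(\tau-s)^2}{h(\tau)^2}\,ds\geq c\,a\{1+o(1)\}.
\]
So $\varepsilon\leq C\{k^{-1/2}+h(\tau)/\|h\|\}\pto0$ in this case as well.

Define the nonrandom norm $\|v\|_n^2=N_n\int_0^{\tau_n}e^{-t}v^2dt$. By (\ref{eq:taun}) and (\ref{eq:extend}),
\[
\Big|\int_\tau^{\tau_n}\mu v^2\Big|\leq O_p(1)|\tau-\tau_n|\,m\,\varepsilon^2\|v\|^2=o_p(1)\|v\|^2 .
\]
The two norms therefore agree up to a factor $1+o_p(1)$, uniformly on $\mathcal V$. If $(f_{1n},f_{2n})$ is the basis built as above from $\|\cdot\|_n$, then $\|f_{in}-f_i\|\pto0$. Apply Lemma \ref{lem:clt} to fixed unit combinations of $f_{1n}$ and $f_{2n}$. The Cram\'er--Wold device and Lemma \ref{lem:norm}(d) give
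\begin{equation}\label{eq:score}
\big(Z(f_i)-\mathcal B(f_i)\big)_{i=1,2}\dto\mathcal N(0,I_2),
\end{equation}
asymptotically independently of $(u,N)$. By polarization, both $\sum_iv(t_i)^2$ and $\int Rv^2$ equal $\|v\|^2\{1+o_p(1)\}$, uniformly on $\mathcal V$.

Since $\varepsilon\pto0$, any bounded ball of $\mathcal V$ lies in the parameter space with probability tending to one. A Taylor expansion of (\ref{eq:Lambda}) gives, uniformly on the ball,
\begin{equation}\label{eq:quad}
\begin{split}
\Lambda(v)&=Z(v)+\{\tfrac12+o_p(1)\}\sum_iv(t_i)^2-\{1+o_p(1)\}\int Rv^2\\
&=Z(v)-\tfrac12\|v\|^2+o_p(1).
\end{split}
\end{equation}
By Lemma \ref{lem:global}, the MLE has coordinates $Z(f_i)+o_p(1)$. The restriction $\tilde\xi=\xi$ means that $v$ is a multiple of $f_2$, so $\mathrm{LR}(\xi)=Z(f_1)^2+o_p(1)$. Together with (\ref{eq:score}), this proves (ii), and (i) in the regular case.

\emph{The non-regular case: $\xi_0<-1/2$ and $m=O_p(1)$.} Here $k/N\pto1$ and $\tau=\log N+O_p(1)$. Also $f_2(t)\asymp e^{-|\xi|(\tau-t)}$, so
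\begin{equation}\label{eq:orth}
\langle1,f_2\rangle\leq C\int_0^\tau e^{(1-|\xi|)s}ds=o_p(\sqrt N).
\end{equation}
Since $h=(1-e^{-\xi t})/\xi$, it follows that $\|f_1+N^{-1/2}\|\pto0$ and $V/\xi^2\pto1$. Apply Lemma \ref{lem:clt} to the constant function $-N_n^{-1/2}$ and use Lemma \ref{lem:norm}(d). This gives
\begin{equation}\label{eq:score2}
Z(f_1)=-Z(1)/\sqrt N+o_p(1),\qquad Z(f_1)-\mathcal B(f_1)\dto\mathcal N(0,1).
\end{equation}

Consider any point with $\Lambda\geq0$, and put $a=\tilde\xi/\xi-1$. Lemma \ref{lem:global} gives $a=O_p(N^{-1/2})$. We can write $r=(1+a)(1+v_0)$, where $v_0$ is a multiple of $f_2$ and $\|v_0\|=O_p(1)$. Let $J=\int R/(1+v_0)$. Where $v_0<-1/2$ we have $r\leq0.6$ with probability tending to one, and there $1/(1+v_0)\leq C\psi(g)$. Hence
\[
\Big|J-\int R\Big|\leq2\int R|v_0|+CD=o_p(\sqrt N),
\]
by (\ref{eq:orth}), $\E R\leq C\mu$, and Lemma \ref{lem:global}. As $\int R=k+Z(1)$, we have $J=k+Z(1)+o_p(\sqrt N)$ uniformly over such points.

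Now hold $v_0$ fixed and let $a$ range over $(-1,\infty)$. All these points are in the parameter space, and $a=0$ corresponds to $\tilde\xi=\xi$. By (\ref{eq:Lambda}), the log-likelihood exceeds its value at $a=0$ by exactly
\[
-k\log(1+a)+\frac{a}{1+a}J .
\]
This is maximized at $1+a=J/k$, with maximum
\begin{equation}\label{eq:gain}
J-k-k\log(J/k)=Z(1)^2/(2k)+o_p(1).
\end{equation}
Taking the $v_0$ of the MLE gives $\hat\xi-\xi=\xi Z(1)/k+o_p(N^{-1/2})$, that is,
\[
\sqrt{N/V}(\hat\xi-\xi)=Z(f_1)+o_p(1).
\]
The same choice shows that $\mathrm{LR}(\xi)/2$ is at most (\ref{eq:gain}). Taking instead the $v_0$ of the restricted maximizer shows that it is at least (\ref{eq:gain}). Thus $\mathrm{LR}(\xi)=Z(f_1)^2+o_p(1)$, and (\ref{eq:score2}) completes the proof of (i). $\blacksquare$

\paragraph{Proof of Proposition \ref{p2}}
(i) With $\sigma=\xi u$ we have $t(y)=\xi^{-1}\log(y/u)$ and $\sup|\Delta|=O_p(u^{-\beta})$. Also $k\asymp_pN\asymp_pnu^{-1/\xi}$, so
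\[
\sqrt k\,u^{-\beta}\asymp_p\sqrt k\,(k/n)^{\beta\xi}.
\]
The assumption on $k$ makes this $O_p(1)$, or $o_p(1)$ respectively, which is Condition \ref{c3}. The bounded density gives $H'(t)=\xi yF'(y)/\bar F(y)=O_p(u^{1+1/\xi})$ uniformly on $[0,\tau]$. Thus $\omega(s)\leq O_p(1)\min(u^{-\beta},u^{1+1/\xi}s)$. The integral in Condition \ref{c4} is then $O_p(u^{-\beta}\log u)=o_p(1)$, while $\ell\asymp_p1$.

(ii) Parametrize $y$ by $x=\log\{\bar F(u)/\bar F(y)\}$. Then $dy/dx=\rho(y)$, and
\begin{equation}\label{eq:ode}
\rho(y)=\rho(u)e^{\xi x+E(x)},\qquad E(0)=0,\quad|E'|\leq\eta .
\end{equation}
Let $x_S=-\log q$. By Lemma \ref{lem:design}(b), $x_S\wedge1\asymp_pk/N$ and $e^{x_S}=O_p(k)$, so $\eta x_S\pto0$. Put $e(y)=\{\sigma+\xi(y-u)\}/\rho(y)-1$.

If $\xi\geq-1/8$, then $e(u)=0$, and (\ref{eq:ode}) gives
\[
|e(y)|\leq\eta(y-u)/\rho(y)\leq\eta\,x\,e^{x/8+\eta x_S}.
\]
If $\xi<-1/8$, then $e(S)=0$, and
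\[
|e(y)|\leq\eta(S-y)/\rho(y)\leq\eta\,e^{\eta x_S}\min(x_S,8).
\]
In both cases $|e(y)|\leq O_p(\eta k/N)e^{x/6}$, which is uniformly $O_p(k^{-1/3})$. Hence, with probability tending to one, $(\xi,\sigma)\in\Theta$ and $2t/3\leq x\leq3t/2$. Since $\Delta'(t)=dx/dt-1=e(y)$, we get $\omega(s)\leq o_p(1)s$, which gives Condition \ref{c4}. Integrating the bound $|\Delta'(t)|\leq O_p(\eta k/N)e^{t/4}$ gives $|\Delta(t)|\leq O_p(\eta k^2/N^2)e^{t/4}$, which is Condition \ref{c3}. $\blacksquare$

\paragraph{Proof of Proposition \ref{p3}}
Now let $\eta$ denote the supremum in Condition \ref{c5}, so that (\ref{eq:ode}) holds for all $x\geq0$. Pass to a subsequence as before, along which $k_n/N_n$ also converges. We speak of Case A if $\xi_0>-1/2$ or $\lim k_n/N_n<1$, and of Case B otherwise.

In Case A take $\sigma$ from Proposition \ref{p2}(ii). In Case B, (\ref{eq:ode}) shows that $y_0<\infty$ and $\rho(y_0-)=0$, with probability tending to one. Hence
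\begin{equation}\label{eq:end}
|\xi|-\eta\leq\rho(y)/(y_0-y)\leq|\xi|+\eta\qquad\text{on }[u,y_0).
\end{equation}
There we take $\sigma=|\xi|(y_0-u)$, which gives $|\Delta'|\leq C\eta=o_p(N^{-1/2})$. In both cases Condition \ref{c4} and the $o_p$ form of Condition \ref{c3} hold, and we are in the regular case of the proof of Proposition \ref{p1}.

\emph{Step 1: the likelihood region.} Let $\delta=(\tilde\xi-\xi,\ \tilde\sigma/\sigma-1,\ \log(\tilde\zeta/\zeta))$. Let $w\in\mathbb R^3$ consist of the coordinates of $v$ in the basis $(f_{1n},f_{2n})$, followed by $\sqrt{N_n}\delta_3$. The map $\delta\mapsto w$ is linear and nonrandom.

The variable $Z_3=(N-n\zeta)/\sqrt{N_n}$ is a function of $(u,N)$. It is asymptotically $\mathcal N(0,1)$, by the binomial or the Beta limit theorem and $N/n\pto0$. By (\ref{eq:score}),
\[
\mathbf Z=(Z(f_1),Z(f_2),Z_3)^\intercal\dto\mathcal N(0,I_3).
\]
By (\ref{eq:quad}), $\mathcal L_n^*$ equals its value at $w=0$ plus $w^\intercal\mathbf Z-|w|^2/2+o_p(1)$, uniformly on bounded sets. Lemma \ref{lem:global} and concavity in $\delta_3$ show that the region defining $\mathcal I_p(\mathrm{cv})$ is bounded in probability. So for every small $\epsilon'>0$, with probability tending to one, this region lies between the balls with center $\mathbf Z$ and radii $\sqrt{\mathrm{cv}}\pm\epsilon'$.

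We record the size of $w$. In Case A, $\|h\|\asymp\ell\sqrt k$, and Lemma \ref{lem:norm}(b) gives
\begin{equation}\label{eq:metricA}
|w|^2\asymp_pk\ell^2\delta_1^2+k\delta_2^2+N\delta_3^2 .
\end{equation}
In Case B put $a=\delta_1/\xi$ and $b=\delta_2-a$, so that $v=a+be^{-\xi t}=(a+b)-\xi bh$. Since $\|h\|\geq c\sqrt N$, the same lemma gives
\begin{equation}\label{eq:metricB}
|w|^2\asymp_pNa^2+\|h\|^2b^2+N\delta_3^2 .
\end{equation}
Because $k\ell^2\asymp_pk^3/N^2\pto\infty$, in both cases $\delta=o_p(1)$ uniformly for bounded $w$.

\emph{Step 2: the true quantile.} We show that $Q(1-p)=Q_p(w_p)$ for points $w_p$ with $\sup_{0<p<\zeta}|w_p|\pto0$. Let $L=\log(\zeta/p)$.

In Case A, (\ref{eq:ode}) gives $Q(1-p)-u=\rho(u)\int_0^Le^{\xi x+E(x)}dx$. By the intermediate value theorem, $Q(1-p)=Q_p(\xi_p,\rho(u),\zeta)$ for some $\xi_p$ with $|\xi_p-\xi|\leq\eta$. The proof of Proposition \ref{p2} gives $\sigma/\rho(u)-1=O_p(\eta\ell)$. By (\ref{eq:metricA}), $|w_p|=O_p(\eta\ell\sqrt k)=o_p(1)$.

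In Case B, (\ref{eq:end}) gives $y_0-Q(1-p)=(y_0-u)e^{\xi_pL}$ with $|\xi_p-\xi|\leq\eta$. So $Q(1-p)=Q_p(\xi_p,|\xi_p|(y_0-u),\zeta)$. This point has $b=\delta_3=0$, and (\ref{eq:metricB}) gives $|w_p|=O_p(\eta\sqrt N)=o_p(1)$.

Steps 1 and 2 prove (ii).

\emph{Step 3: flat level sets.} We show that there are nonrandom unit vectors $\mathbf e_n$ such that, uniformly for bounded $w$,
\begin{equation}\label{eq:flat}
\nabla_wQ_p/|\nabla_wQ_p|=\mathbf e_n+o_p(1).
\end{equation}
Let $L_n=\log\{N_n/(np)\}$. Along a further subsequence, $L_n$ has a limit in $(0,\infty]$. For bounded $w$ we have $\tilde L:=\log(\tilde\zeta/p)=L_n+O_p(N^{-1/2})$. It suffices to approximate a positive multiple of $\nabla_\delta Q_p$ by a nonrandom vector, with relative error $o_p(1)$ in the norm dual to (\ref{eq:metricA}) or (\ref{eq:metricB}).

In Case A, the gradient of $\log(Q_p-u)$ in $\delta$ is $(P_1,(1+\delta_2)^{-1},P_3)$, where
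\[
P_1=\frac{\int_0^{\tilde L}xe^{\tilde\xi x}dx}{\int_0^{\tilde L}e^{\tilde\xi x}dx},\qquad P_3=\Big(\int_0^{\tilde L}e^{-\tilde\xi x}dx\Big)^{-1}.
\]
Both are monotone in each of $\tilde\xi$ and $\tilde L$. As $\tilde L\to\infty$, $1/P_1\to\max(-\tilde\xi,0)$ and $P_3\to\max(\tilde\xi,0)$, and these limits are continuous in $\tilde\xi$. So $1/P_1$ and $P_3$ extend to finite continuous functions of $(\tilde\xi,\tilde L)\in\mathbb R\times(0,\infty]$. The gradient divided by $P_1$ therefore converges uniformly to a fixed vector whose first entry is one. The dual norm has weights $1/(k\ell^2)\geq1/k\geq1/N$. The first weight is the largest, so the relative error is $o_p(1)$.

In Case B,
\[
Q_p-u=\frac\sigma{|\xi|}\,\frac{1+a+b}{1+a}\,\big(1-e^{-|\tilde\xi|\tilde L}\big).
\]
The gradient of its logarithm in $(a,b,\delta_3)$ is
\[
\Big(\frac{|\xi|\tilde L}{e^{|\tilde\xi|\tilde L}-1}+O(|b|),\ \ 1+o_p(1),\ \ \frac{|\tilde\xi|}{e^{|\tilde\xi|\tilde L}-1}\Big).
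\]
The dual weights are $1/N$, $1/\|h\|^2$, and $1/N$. Since $b=O_p(1/\|h\|)$, the term $O(|b|)$ is negligible relative to the second entry. Along a further subsequence, either $L_n\leq N_n^{1/4}$ for all $n$ or $L_n>N_n^{1/4}$ for all $n$. In the first situation $\tilde\xi\tilde L-\xi L_n=o_p(1)$, so the two fractions equal their nonrandom values at $(\xi,L_n)$ up to factors $1+o_p(1)$. In the second they are $O_p(\exp(-cN^{1/4}))$. They are then negligible, because $\|h\|=O_p(N^C)$. This proves (\ref{eq:flat}).

\emph{Step 4: coverage.} By (\ref{eq:flat}) and the mean value theorem, the following holds with probability tending to one. For all $w$ in a given bounded set with $|\mathbf e_n^\intercal(w-w_p)|\geq\epsilon'/2$, the difference $Q_p(w)-Q_p(w_p)$ is nonzero and has the sign of $\mathbf e_n^\intercal(w-w_p)$.

If $|\mathbf e_n^\intercal\mathbf Z|<\sqrt{\mathrm{cv}}-2\epsilon'$, the inner ball of Step 1 contains points giving both signs. Being connected, it contains a point where $Q_p=Q(1-p)$. If $|\mathbf e_n^\intercal\mathbf Z|>\sqrt{\mathrm{cv}}+2\epsilon'$, the outer ball contains no such point. Since $\mathbf e_n^\intercal\mathbf Z\dto\mathcal N(0,1)$ and $\epsilon'$ is arbitrary, (i) follows. $\blacksquare$

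\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Balkema, A. A., and L. de Haan (1974): ``Residual Life Time at Great Age,'' \emph{Annals of Probability}, 2, 792--804.

Beirlant, J., I. Fraga Alves, and T. Reynkens (2017): ``Fitting Tails Affected by Truncation,'' \emph{Electronic Journal of Statistics}, 11, 2026--2065.

Bhattacharya, S., M. Kallitsis, and S. Stoev (2019): ``Data-Adaptive Trimming of the Hill Estimator and Detection of Outliers in the Extremes of Heavy-Tailed Data,'' \emph{Electronic Journal of Statistics}, 13, 1872--1925.

Borgan, \O. (1984): ``Maximum Likelihood Estimation in Parametric Counting Process Models, with Applications to Censored Failure Time Data,'' \emph{Scandinavian Journal of Statistics}, 11, 1--16.

Cheng, R. C. H., and T. C. Iles (1987): ``Corrected Maximum Likelihood in Non-Regular Problems,'' \emph{Journal of the Royal Statistical Society B}, 49, 95--101.

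Davison, A. C., and R. L. Smith (1990): ``Models for Exceedances over High Thresholds,'' \emph{Journal of the Royal Statistical Society B}, 52, 393--442.

de Haan, L., and A. Ferreira (2006): \emph{Extreme Value Theory: An Introduction}. Springer.

Dombry, C., S. A. Padoan, and S. Rizzelli (2023): ``Asymptotic Theory for Bayesian Inference and Prediction: From the Ordinary to a Conditional Peaks-Over-Threshold Method,'' arXiv:2310.06720, revised 2025.

Drees, H., A. Ferreira, and L. de Haan (2004): ``On Maximum Likelihood Estimation of the Extreme Value Index,'' \emph{Annals of Applied Probability}, 14, 1179--1201.

Einmahl, J. H. J., A. Fils-Villetard, and A. Guillou (2008): ``Statistics of Extremes under Random Censoring,'' \emph{Bernoulli}, 14, 207--227.

Grimshaw, S. D. (1993): ``Computing Maximum Likelihood Estimates for the Generalized Pareto Distribution,'' \emph{Technometrics}, 35, 185--191.

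Harter, H. L., and A. H. Moore (1965): ``Maximum-Likelihood Estimation of the Parameters of Gamma and Weibull Populations from Complete and from Censored Samples,'' \emph{Technometrics}, 7, 639--643.

Peng, L., and Y. Qi (2006): ``Confidence Regions for High Quantiles of a Heavy Tailed Distribution,'' \emph{Annals of Statistics}, 34, 1964--1986.

Pham, M. H., C. Tsokos, and B.-J. Choi (2018): ``Maximum Likelihood Estimation for the Generalized Pareto Distribution and Goodness-of-Fit Test with Censored Data,'' \emph{Journal of Modern Applied Statistical Methods}, 17(2), eP2608.

Pickands, J. (1975): ``Statistical Inference Using Extreme Order Statistics,'' \emph{Annals of Statistics}, 3, 119--131.

Smith, R. L. (1985): ``Maximum Likelihood Estimation in a Class of Nonregular Cases,'' \emph{Biometrika}, 72, 67--90.

Smith, R. L. (1987): ``Estimating Tails of Probability Distributions,'' \emph{Annals of Statistics}, 15, 1174--1207.

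Wang, F., L. Peng, Y. Qi, and M. Xu (2019): ``Maximum Penalized Likelihood Estimation for the Endpoint and Exponent of a Distribution,'' \emph{Statistica Sinica}, 29, 203--224.

Wang, Y., and Z. Xiao (2020): ``Estimation and Inference about Tail Features with Tail Censored Data,'' arXiv:2002.09982, version of February 2020.

Zhou, C. (2010): ``The Extent of the Maximum Likelihood Estimator for the Extreme Value Index,'' \emph{Journal of Multivariate Analysis}, 101, 971--983.

Zou, J., R. A. Davis, and G. Samorodnitsky (2017): ``Extreme Value Analysis without the Largest Values: What Can Be Done?'' arXiv:1712.07381.

\endgroup
\end{document}
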